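# Bipartite Matching with Piecewise Polynomial Edge Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the $n$ right vertices of a bipartite graph are items with numerical qualities, that each left vertex is a bid given by a piecewise polynomial function, and that an edge weighs the value of the function at the quality. Let $K$ denote the total number of pieces. For any fixed degree, and for integer data of magnitude at most $W$, we compute a maximum weight matching and the VCG prices deterministically in $(K+n)^{1+o(1)}\log^{O(1)}W$ time. One consequence is an almost-linear time algorithm for scheduling unit jobs in integer time slots with such cost functions, including total weighted tardiness with release dates.

We also consider bids that arrive one at a time. Domaniç, Lam, and Plaxton update the outcome in $O(\sqrt n\log^2 n)$ time when bids are linear in a single quality. Assuming the Orthogonal Vectors conjecture, we show that no richer polynomial language admits a truly sublinear bound. If bids range over a fixed linear space of polynomials in any number of item attributes, and the space contains the constants and has dimension at least three, then an insertion requires $n^{1-o(1)}$ amortized time.

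## 1 Introduction

The assignment problem asks for a maximum weight matching (MWM) of a bipartite graph, that is, a set of vertex-disjoint edges of largest total weight. For polynomially bounded integer weights, it can be solved in time almost linear in the number of edges [6, 8]. This does not settle the many instances in which the graph is dense but has a short description, since listing the edges already takes quadratic time. Near-linear algorithms are known for several special weight functions. Aggarwal et al. [2] treat distances on a line and bitonic Monge arrays, Park and Oh [17] treat distances on a line with penalties for unmatched points, and Angrick et al. [4] treat powers of such distances. All of these problems have an optimal matching that respects a fixed order of the vertices on each side.

In this paper, each right vertex is an item with a quality, and each left vertex is a bid that specifies a piecewise polynomial function of quality. Bids may rise and fall, jump, and exclude ranges of qualities, so an optimal matching need not respect any order. Let $n$ denote the number of items and let $K$ denote the total number of pieces. For fixed degree and integer data bounded by $W$, we compute an MWM and the VCG prices in $(K+n)^{1+o(1)}\log^{O(1)}W$ time (Theorem 2). Items may have reserve prices, and bids and items may have multiplicities. The algorithm uses only one structural property of polynomials: the difference of two of them has boundedly many monotone stretches.

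The closest earlier work is that of Domaniç, Lam, and Plaxton [11], who handle $m\ge n$ linear bids in $O(m\sqrt n\log^2n)$ time. For qualities in arithmetic progression, Domaniç and Plaxton [12] achieve $O(m\log m)$. For piecewise polynomial bids in general, the fastest published method that we know of is to write down the graph and apply [6]. Where suitable dynamic search structures exist, geometric scaling [20] uses about $n^{3/2}$ operations on them. Unlike the bounds of [11, 12], ours requires integer data, and it relies on an almost-linear time flow algorithm. Some such reliance is to be expected, because pieces that cover one item each can describe any bipartite graph with $K$ edges.

Scheduling unit jobs with arbitrary cost functions is a classical use of the assignment problem [15]. The algorithms of [11, 12] speed it up when the jobs share a due date. We obtain almost-linear time with individual release dates, due dates, deadlines, earliness and tardiness weights, and rejection penalties, on any number of identical machines (Corollary 1). Here the data are polynomially bounded integers and jobs start at integer times. We also obtain almost-linear time for the ad types problem [9] on such data (Corollary 2).

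The question that motivates [11] is how expressive a bidding language for unit-demand auctions can be while still permitting fast computation of VCG outcomes. That paper has in mind an auction that publishes a tentative outcome after every bid, and it processes a linear bid in $O(\sqrt n\log^2n)$ time. Our first result shows that a very rich language is tractable if only the final outcome is wanted. Our second result shows that, for tentative outcomes, the language of [11] cannot be enlarged. Let bids range over a fixed linear space of polynomials in any number of attributes that contains the constants. If the dimension is at most two, then [11] applies. If it is at least three, then under the Orthogonal Vectors conjecture an insertion requires $n^{1-o(1)}$ amortized time, even just to decide whether the new bid is winning (Theorem 3). Thus one quadratic term, or one further attribute, rules out truly sublinear insertion. For polynomials in one quality, our algorithm matches this lower bound.

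Our algorithm repeatedly solves a sparse flow problem that approximates the current reduced weights within a factor of two. Turning approximate solutions into exact ones in this way goes back to scaling [14], and is close to the boosting of transshipment algorithms by Sherman [22] and Zuzic [25]. Compressing a dense bipartite graph by means of extra vertices is due to Feder and Motwani [13], and Cabello et al. [7] combine such compression with almost-linear time flow. The ingredient that we add is the sparse network of Sect. 4, which is derived from the divide-and-conquer computation of an upper envelope [5, 21]. Our lower bound is in the style of [1, 10], but those reductions use general graphs, whereas ours must work with three numbers per bid.

**Organization.** Section 2 defines the problem and states the tools that we use. Section 3 reduces the problem to the construction of a slack network, and Sect. 4 gives the construction. Section 5 computes the VCG prices and derives the applications. Section 6 proves the lower bound for bid insertion.

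## 2 Preliminaries

An *auction* has a set $U$ of *bids* and a set $V=\{1,\dots,n\}$ of *items*. Each bid owns one or more *pieces*. A piece $e$ consists of a nonempty interval $\mathit{dom}(e)$ of items and an integer-valued function $f_e$ on that interval. The pieces of a bid have disjoint domains. Each item $v$ has an integer *reserve* $\rho_v$. The pair $(u,v)$ is an *edge* if $v$ lies in the domain of a piece $e$ of $u$, in which case its weight is
$$w(u,v)=f_e(v)-\rho_v.$$
Each bid $u$ and each item $v$ has a positive integer *multiplicity*, denoted $\alpha_u$ and $\beta_v$, respectively. Let $K$ denote the number of pieces and let $N$ denote $K+n$. Let $W\ge2$ be an integer that bounds the magnitudes of all weights, reserves, multiplicities, and values $f_e(v)$.

An auction has *order* $\kappa$ if the following holds for any two pieces $e$ and $e'$: the set $\mathit{dom}(e)\cap\mathit{dom}(e')$ can be partitioned into at most $\kappa$ intervals, on each of which $f_e-f_{e'}$ is monotone. As part of this definition, we require that such a partition, and any value $f_e(v)$, can be computed in $\log^{O(1)}(NW)$ time. We treat $\kappa$ as a constant.

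An auction is *polynomial of degree $d$* if the items have integer qualities $q_1\le\dots\le q_n$ and each $f_e(v)$ is a polynomial in $q_v$ of degree at most $d$ with integer coefficients. In this case $W$ also bounds the qualities and the coefficients. For fixed $d$, the next lemma shows that such an auction has order $2^d$.

**Lemma 1.** Let $h$ be a polynomial of fixed degree at most $d$ and let $q_1\le\dots\le q_n$. Using $O(\log n)$ evaluations of derivatives of $h$, we can partition any interval of indices into at most $2^d$ intervals $[a,b]$ such that $h$ is monotone on each real interval $[q_a,q_b]$.

*Proof.* The claim is trivial for $d\le1$. Otherwise, apply it to $h'$. In each resulting interval, the indices $j$ with $h'(q_j)\ge0$ form a prefix or a suffix, which we find by binary search. Split the interval there. On the real interval spanned by either part, $h'$ is monotone and has the same weak sign at both ends, so $h$ is monotone. □

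An *assignment* is a nonnegative integer vector $x$ on the edges such that $x(u):=\sum_vx_{uv}\le\alpha_u$ and $x(v):=\sum_ux_{uv}\le\beta_v$. Its weight is $w(x)=\sum x_{uv}w(u,v)$, and $\mathit{OPT}$ denotes the maximum weight. A *cover* is a pair $(s,p)$ of nonnegative vectors, indexed by bids and by items, such that the *slack*
$$r(u,v)=s_u+p_v-w(u,v)$$
of every edge is nonnegative. Its *value* is $\Phi(s,p)=\sum_u\alpha_us_u+\sum_v\beta_vp_v$. By duality and total unimodularity, the minimum value is $\mathit{OPT}$, and the covers that attain it form an integral polytope.

If $(s,p)$ and $(s',p')$ are optimal covers, then $(\max(s,s'),\min(p,p'))$ and $(\min(s,s'),\max(p,p'))$ are covers with the same total value, so both are optimal. Hence some integral optimal cover $(s^*,p^*)$ has a componentwise minimum price vector. We call $p^*$ the *minimum prices*.

When all multiplicities are one, an optimal assignment is an MWM and the optimal covers are the stable payoffs [19]. In that case $p^*$ is the vector of VCG prices, measured above the reserves [16]. In particular, the surplus of a bid at prices $p^*$ equals the amount by which its presence raises $\mathit{OPT}$.

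We use two further published results. The first concerns Davenport–Schinzel sequences. Fix $t$, and consider a sequence over $k$ symbols with no two equal consecutive terms and no alternating subsequence $a,b,a,b,\dots$ of length $t$. Its length is $O(k\log(2k))$; stronger bounds appear in [21, 23].

The second is the deterministic algorithm of van den Brand et al. [6, Theorem 1.1]. It takes a graph with $M$ arcs whose integer demands, capacities, and costs have magnitude at most $Y$, and computes an integral minimum-cost flow in $M^{1+o(1)}\log^2Y$ time. We also need the dual solution, which is obtained in a standard way.

**Lemma 2.** Consider a feasible flow problem on an acyclic network with $M$ uncapacitated arcs, whose demands and arc lengths $\mathit{len}(a,b)$ are integers of magnitude at most $Y$. In $M^{1+o(1)}\log^{O(1)}Y$ time we can compute an integral minimum-cost flow and an integer potential $\pi$ such that $\pi(b)-\pi(a)\le\mathit{len}(a,b)$ on every arc, with equality on every arc that carries flow.

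*Proof.* No arc of an acyclic network carries more than the total supply, so we use that number as the capacity and apply [6]. Then add the reverse, with negated length, of every arc that carries flow. The resulting graph has no negative cycle. Add a root with a zero-length arc to every vertex. The distances from the root form the required potential $\pi$.

To compute $\pi$, apply [6] again to send one unit from the root to every other vertex, with capacities equal to the number of vertices. Any such flow costs $\sum_a\pi(a)$ plus a nonnegative term, which vanishes exactly when every arc used satisfies $\pi(b)-\pi(a)=\mathit{len}(a,b)$. A shortest-path tree makes this term vanish, so the computed flow does too. Every vertex is reachable from the root in the support of this flow, and a search of the support yields $\pi$. □

## 3 Refinement Framework

In this section, we show that it suffices to approximate the slacks of a given cover by path lengths in a sparse network. We begin with two definitions.

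The *gap* of a cover is $\Phi(s,p)-\mathit{OPT}$. For any assignment $x$, expanding the slacks gives
$$\Phi(s,p)-w(x)=\sum_{(u,v)}x_{uv}\,r(u,v)+\sum_u(\alpha_u-x(u))\,s_u+\sum_v(\beta_v-x(v))\,p_v. \tag{1}$$
Thus the gap is the minimum of the right-hand side over all $x$.

A *slack network* for an integral cover is an acyclic directed graph with nonnegative integer arc lengths whose vertices include the bids and the items. No arc enters a bid or leaves an item. We require that there is a path from bid $u$ to item $v$ if and only if $(u,v)$ is an edge, and that every such path has length between $r(u,v)/2$ and $r(u,v)$.

**Algorithm 1** Computing an optimal assignment and an optimal cover.

```
Input:  An auction.
Output: An optimal assignment x and an optimal integral cover (s, p).
 1: s_u ← 0 for each bid u;  p_v ← W for each item v
 2: loop
 3:    H ← a slack network for (s, p)
 4:    Add a vertex o, an arc (u, o) of length s_u for each bid u,
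          and an arc (o, v) of length p_v for each item v
 5:    Let u supply α_u, let v demand β_v, and let o make up the balance
 6:    Compute a minimum-cost flow, its cost Γ, and a potential π
          with π(o) = 0, by Lemma 2
 7:    if Γ = 0 then
 8:       Decompose the flow within H into paths
 9:       x_uv ← the total flow on the paths from u to v
10:       return x and (s, p)
11:    end if
12:    s_u ← s_u + π(u) for each u;  p_v ← p_v − π(v) for each v
13: end loop
```

The flow problem is feasible, since all flow may be routed through $o$.

**Lemma 3.** Consider an iteration that starts with an integral cover of gap $G$. Then $G/2\le\Gamma\le G$. If $\Gamma=0$, then the returned assignment and cover are optimal.

*Proof.* Take an optimal assignment $x$. Route $x_{uv}$ units along a path from $u$ to $v$ in $H$, put $\alpha_u-x(u)$ units on $(u,o)$, and put $\beta_v-x(v)$ units on $(o,v)$. By (1), this flow costs at most $G$.

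Conversely, decompose the part of the computed flow within $H$ into paths. This yields an assignment $x$ for which the arcs at $o$ carry $\alpha_u-x(u)$ and $\beta_v-x(v)$ units. Hence $\Gamma$ is at least half of the right-hand side of (1), which is at least $G$. If $\Gamma=0$, then (1) gives $\Phi(s,p)=w(x)$. □

**Lemma 4.** Algorithm 1 is correct and performs $O(\log(NW))$ iterations. Throughout its execution, $(s,p)$ is an integral cover with entries at most $nW^2$.

*Proof.* The initial pair is a cover of value at most $nW^2$. Consider an execution of line 12.

The arcs at $o$ give $-\pi(u)\le s_u$ and $\pi(v)\le p_v$, so the new vectors are nonnegative. For an edge $(u,v)$, summing along a path of $H$ gives $\pi(v)-\pi(u)\le r(u,v)$. Hence the new slack $r(u,v)+\pi(u)-\pi(v)$ is nonnegative.

Every arc that carries flow is tight for $\pi$, and $\pi(o)=0$. Therefore
$$\Gamma=\sum_v\beta_v\pi(v)-\sum_u\alpha_u\pi(u),$$
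and line 12 lowers $\Phi$ by exactly $\Gamma$. By Lemma 3, the gap is at least halved. The gap is a nonnegative integer, which gives the bound on the number of iterations. The bound on the entries holds because $\Phi$ never increases. □

## 4 A Tournament-Based Slack Network

In this section, we construct a slack network of near-linear size. We give an informal overview first.

Fix an item, and let the pieces compete for it in a knockout tournament, where the score of a piece is its value minus the surplus $s_u$ of its owner. The amount by which a piece trails the champion is a sum of nonnegative margins, one for each match on the way from its leaf to the root. Since the margins are nonnegative, we can round each of them separately and lose only a factor of two in the sum.

Now let the item vary. The winner of a match among $k$ pieces changes only about $k$ times, and the rounded margin changes only logarithmically more often. One vertex can therefore serve a whole interval of items. A path in the network climbs the tournament tree, and narrows its interval at each step until it reaches a single item.

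**Theorem 1.** For an auction of constant order and an integral cover with entries at most $(NW)^{O(1)}$, a slack network can be constructed in $N\log^{O(1)}(NW)$ time. It has $O(n+K\log^3(2K)\log(NW))$ arcs, its arc lengths are at most $(NW)^{O(1)}$, and each of its paths has $O(\log(2K))$ arcs.

We prove Theorem 1 in Sect. 4.3.

### 4.1 Leaders and Runs

Fix the cover $(s,p)$. For a piece $e$ of bid $u$, we define the *score* of $e$ at an item $v$ in $\mathit{dom}(e)$ as $f_e(v)-s_u$. Place the pieces at the leaves of a balanced binary tree.

For any node $\nu$, let $\mathit{dom}(\nu)$ denote the union of the domains of the pieces below $\nu$. For $v$ in $\mathit{dom}(\nu)$, let $E_\nu(v)$ denote the maximum score at $v$ of such a piece. The leftmost piece that attains this maximum is the *leader* of $\nu$ at $v$. A *run* of $\nu$ is a maximal interval of items that have the same leader.

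**Lemma 5.** A node with $k$ pieces below it has $O(k\log(2k))$ runs.

*Proof.* List the leaders of the runs from left to right. Consecutive terms differ: the domain of a piece is an interval, so two runs with the same leader cannot be separated only by items outside $\mathit{dom}(\nu)$.

Suppose that two pieces $e$ and $e'$ alternate as leaders at items $v_1<\dots<v_t$. Each of $v_2,\dots,v_{t-1}$ lies in both domains. On an interval where $f_e-f_{e'}$ is monotone, the outcome of the comparison between $e$ and $e'$ changes at most once. Such an interval thus contains at most two of the $v_i$, and so $t\le2\kappa+2$. The Davenport–Schinzel bound completes the proof. □

### 4.2 Cuts and Cells

For an integer $y>0$, let $\mathit{round}(y)$ denote the largest power of two that is at most $y$. Let $\mathit{round}(0)=0$ and $\mathit{round}(-y)=-\mathit{round}(y)$. This function is nondecreasing.

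For a node $\nu$ with parent $\mu$ and an item $v$ in $\mathit{dom}(\nu)$, we define
$$\mathit{lag}_\nu(v)=E_\mu(v)-E_\nu(v)\ge0.$$

A *cut* is a position between two consecutive items, or at either end of $V$. We associate a set $C_\nu$ of cuts with each node $\nu$. For a leaf, it consists of the two ends of the domain of the piece. For an internal node, it includes the cuts of both children. The cuts in $C_\nu$ thus divide $\mathit{dom}(\nu)$ into intervals, which we call the *cells* of $\nu$. Each cell of a node is either contained in one cell of a given child or disjoint from the domain of that child.

**Lemma 6.** The sets $C_\nu$ can be chosen so that their total size is $O(K\log^3(2K)\log(NW))$ and the following holds: for every node $\nu$ with parent $\mu$, the function $\mathit{round}(\mathit{lag}_\nu(\cdot))$ is constant on each cell of $\mu$ within $\mathit{dom}(\nu)$. The sets and these constants can be computed in $K\log^{O(1)}(NW)$ time.

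*Proof.* We proceed from the leaves upward, and keep the list of runs of each node in addition to its cuts. Let $\mu$ be a node with $k$ pieces and with children $\nu$ and $\nu'$.

Overlay the runs of the two children. By Lemma 5, this divides $\mathit{dom}(\mu)$ into $O(k\log(2k))$ intervals. On an interval where only one child has a leader, that leader is the leader of $\mu$, and the lag of that child is zero.

On any other interval, the children have fixed leaders $e$ and $e'$, so the function $\Delta=E_\nu-E_{\nu'}$ differs from $f_e-f_{e'}$ by a constant. Split the interval into at most $\kappa$ parts on which $\Delta$ is monotone. Since $|\Delta|\le(NW)^{O(1)}$, binary search splits each part into $O(\log(NW))$ intervals on which $\mathit{round}(\Delta)$ is constant. The lags of $\nu$ and $\nu'$ are $\max(-\Delta,0)$ and $\max(\Delta,0)$. Hence both rounded lags, and the leader of $\mu$, are constant on each of these intervals.

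Call the ends of all the resulting intervals the *new* cuts of $\mu$. Let $C_\mu$ consist of the new cuts together with $C_\nu$ and $C_{\nu'}$. We obtain the runs of $\mu$ by merging adjacent intervals that have the same leader.

The new cuts are computed from the runs of the children, and not from their cells, so there are only $O(k\log(2k)\log(NW))$ of them. Summed over the tree, there are $O(K\log^2(2K)\log(NW))$ new cuts, and each is inherited by $O(\log(2K))$ ancestors. The time spent is polylogarithmic per cut. □

### 4.3 The Network

*Proof of Theorem 1.* The vertices are the bids, the items, and the pairs $(\nu,I)$ such that $I$ is a cell of $\nu$. There are three kinds of arcs.

1. Each bid has an arc of length zero to the unique cell of each of its pieces.
2. Let $\nu$ have parent $\mu$, and let a cell $J$ of $\mu$ lie in a cell $I$ of $\nu$. There is an arc from $(\nu,I)$ to $(\mu,J)$, whose length is the constant value of $\mathit{round}(\mathit{lag}_\nu(\cdot))$ on $J$.
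3. Each cell of the root has an arc to each item $v$ that it contains, of length $p_v+\rho_v-E_{\mathit{root}}(v)$.

The length of an arc of the third kind is the slack of an edge, so it is nonnegative. At most two arcs enter a cell and at most one enters an item. The bounds on size, time, and the number of arcs in a path now follow from Lemma 6.

The cells on a path from a bid $u$ to an item $v$ are nested, and the last one contains $v$. Hence all of them contain $v$. It follows that such a path exists exactly when $v$ lies in the domain of a piece $e$ of $u$, and that it is then unique. Let $\nu_0,\dots,\nu_h$ be the nodes from the leaf $e$ to the root. By telescoping,
$$\sum_{i<h}\mathit{lag}_{\nu_i}(v)+\bigl(p_v+\rho_v-E_{\mathit{root}}(v)\bigr)=p_v+\rho_v-\bigl(f_e(v)-s_u\bigr)=r(u,v).$$
The length of the path is the same sum with each lag rounded. All terms are nonnegative, and rounding reduces a term by at most half. The length therefore lies between $r(u,v)/2$ and $r(u,v)$. □

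## 5 Computation of the VCG Prices

In this section, we combine the preceding results to prove our main theorem, and then give three applications.

### 5.1 The Main Theorem

**Theorem 2.** For any auction of constant order, and in particular for any polynomial auction of fixed degree, an optimal assignment and the minimum prices can be computed deterministically in $N^{1+o(1)}\log^{O(1)}W$ time.

*Proof.* Run Algorithm 1 with the networks of Theorem 1. By Lemma 4 there are $O(\log(NW))$ iterations. By Lemma 2 and Theorem 1, each takes $N^{1+o(1)}\log^{O(1)}W$ time. The decomposition at line 8 needs at most one path per arc, and each path has $O(\log(2K))$ arcs. This yields an optimal assignment within the stated bound.

To obtain the minimum prices, let $\Lambda$ denote $nW+1$, and run the algorithm again with multiplicities $\Lambda\alpha_u$ and $\Lambda\beta_v+1$. It returns an integral cover $(s,p)$ that minimizes $\Lambda\Phi(s,p)+\sum_vp_v$, where $\Phi$ refers to the original multiplicities. No price in an optimal cover exceeds $W$, since it could otherwise be lowered. Therefore
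$$\Lambda\Phi(s,p)+\sum_vp_v\le\Lambda\cdot\mathit{OPT}+\sum_vp^*_v<\Lambda(\mathit{OPT}+1).$$
Since $\Phi(s,p)$ is an integer, it equals $\mathit{OPT}$. Hence $p\ge p^*$, and the first inequality gives $p=p^*$. □

### 5.2 Applications

A *unit-job scheduling instance* has any number of identical machines, and time slots $1,\dots,W$. A job occupies one slot on one machine. Its cost is a piecewise polynomial function of the slot, and the slots outside its pieces are forbidden to it. A job may also have a penalty at which it can be rejected. The problem $P\mid r_j,p_j=1\mid\sum w_jT_j$ with integer data is a special case with at most two pieces per job.

**Corollary 1.** Consider a unit-job scheduling instance with $K$ pieces of fixed degree and integer data bounded by $W$. In $K^{1+o(1)}\log^{O(1)}W$ time we can find a schedule of minimum total cost, or report that no schedule exists.

*Proof.* We first find $O(K)$ slots that suffice. By Lemma 1, we can split the pieces into $O(K)$ *stretches* on which the cost is monotone. For each stretch, place a token at an end where the cost is least.

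Among the optimal schedules, choose one that minimizes the total distance from each scheduled job to the token of its stretch. Every slot from a job to its token is occupied, since otherwise the job could move closer at no extra cost. Hence each maximal interval $[a,b]$ of occupied slots contains at least $b-a+1$ tokens. For any $t$ in $[a,b]$, it follows that $[a,t]$ contains at least $t-a+1$ tokens or $[t,b]$ contains at least $b-t+1$ tokens.

Process the tokens from left to right, and let each claim the first unclaimed slot at or after its position. In the first case $t$ is claimed, since otherwise $t-a+1$ tokens would claim distinct slots of $[a,t-1]$. The mirror-image process claims $t$ in the second case. The two processes claim $O(K)$ slots in all, and can be carried out after sorting the tokens.

Now take the claimed slots as items, with multiplicity equal to the number of machines. Each job bids its rejection penalty minus its cost. A job that cannot be rejected gets a penalty larger than any difference between the costs of two schedules, so an optimal assignment omits such a job only if no schedule exists. Apply Theorem 2. □

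Bids need not agree on how quality is measured.

**Corollary 2.** Suppose that the bids are divided into $k$ types, and that the bids of each type form an auction of constant order under that type's own ordering of the items. Then an optimal assignment and the minimum prices can be computed in $(K+kn)^{1+o(1)}\log^{O(1)}W$ time.

*Proof.* Apply Theorem 1 to each type. The union of the resulting networks, which share only the items, is a slack network. The proof of Theorem 2 is otherwise unchanged. □

In the ad types problem, the weight of an ad in a slot is the value of the ad times a discount that depends on the slot and on the type of the ad. For $n$ slots and $n$ ads of each of $k$ types, Colini-Baldeschi et al. [9] compute a VCG outcome in $O(n^2(k+\log n))$ time. For polynomially bounded integer data, Corollary 2 gives $(kn)^{1+o(1)}$.

The last application adapts the incremental framework of [11].

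**Corollary 3.** Consider a polynomial auction of fixed degree with unit multiplicities, whose bids have $O(1)$ pieces each and arrive one at a time. An MWM and the VCG prices can be maintained in $n^{1+o(1)}\log^{O(1)}W$ time per bid.

*Proof.* Let $M$ and $p$ be the current MWM and VCG prices, let $u$ be the new bid, and let $U'$ consist of $u$ and the bids matched in $M$. Some MWM of the enlarged auction differs from $M$ by at most one alternating path, which starts at $u$. It therefore uses only bids of $U'$. We compute such an MWM $M'$ by applying Theorem 2 to $U'$.

Let $\hat p$ denote the new VCG prices. Adding a bid does not lower them, so $\hat p\ge p$ [18, Proposition 8.17]. Use Theorem 2 to compute the minimum prices $p'$ of the auction with bids $U'$ and with the reserves raised by $p$. The outcome $(M',\hat p-p)$ is stable for that auction. Hence $p'\le\hat p-p$, and $(M',p')$ is also stable for it.

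It follows that $(M',p+p')$ is stable for the whole enlarged auction. Indeed, no bid outside $U'$ gains from any item at prices $p$ or higher, and an unsold item $v$ has price at most $\hat p_v=0$. Thus $p+p'\ge\hat p$, and so $\hat p=p+p'$. □

## 6 A Lower Bound for Bid Insertion

In this section, we determine which polynomial bidding languages admit truly sublinear bid insertion. Section 6.1 states the result. Section 6.2 gives a reduction for items that lie on two parallel lines. Section 6.3 embeds that reduction in any language of dimension at least three.

### 6.1 Languages and Queries

A *language* is a fixed finite-dimensional vector space $\mathcal L$ of polynomials with rational coefficients, in any number of variables, that contains the constants. An item is a point with rational coordinates, a bid is a member of $\mathcal L$, and the weight of an edge is the value of the bid at the item. There are no reserves, and all multiplicities are one.

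A data structure for $\mathcal L$ is initialized with $n$ items and then receives bids one at a time. We consider four kinds of query about a VCG outcome for the bids received so far.

- (Q1) Is the most recent bid matched?
- (Q2) What is the weight of the matching?
- (Q3) Which bid is matched to a given item?
- (Q4) What is the price of a given item?

In the Orthogonal Vectors (OV) problem, we are given two lists of $T$ vectors in $\{0,1\}^D$, and must decide whether some vector of the first list is orthogonal to some vector of the second. The *OV conjecture* states that there is no $\delta>0$ for which a randomized algorithm solves this problem in $T^{2-\delta}D^{O(1)}$ time. It follows from the Strong Exponential Time Hypothesis [24]. The recent refutation of the 3SUM and APSP hypotheses [3] does not extend to it.

**Theorem 3.** Let $\mathcal L$ be a language.

1. If $\dim\mathcal L\le2$, then insertions and all four kinds of query can be performed with $O(\sqrt n\log^2n)$ arithmetic operations each.
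2. If $\dim\mathcal L\ge3$ and the OV conjecture holds, then for every $\delta>0$ and each one of the four kinds of query, no data structure with $n^{O(1)}$ initialization time handles $2n$ insertions and $n$ such queries in $O(n^{2-\delta})$ total time.

Part 2 holds even if all numbers have $O(\log n)$ bits and the whole sequence of operations is revealed right after initialization. It also holds for randomized data structures that answer a given sequence correctly with probability $2/3$.

Part 1 is the result of [11]: the language is contained in the span of $1$ and a single polynomial, whose value serves as the quality. The rest of this section proves part 2.

### 6.2 Items on Two Lines

In a *two-line auction*, an item has a *line* $\sigma\in\{0,1\}$ and an integer quality $z$, and a bid offers $a+b\sigma+cz$ for it. We call $c$ the *slope* of the bid. By the rearrangement inequality, the bids placed on a given line are best matched in order of slope. If the qualities on the line are distinct, then any other order is strictly worse.

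The idea of the reduction is as follows. The two lines carry nearly identical sequences of bids, and inserting bids of slope zero slides both sequences along the items. A probe bid can enter only if some bid crosses from line 0 to line 1. A crossing shifts the later bids down by one position on line 0 and up by one position on line 1. These two effects cancel except for a single inner product, and the matching selects the smallest such product.

Let $x_0,\dots,x_{T-1}$ and $y_0,\dots,y_{T-1}$ be an OV instance. Let $\ell$ denote $2D+1$, let $B$ denote $T\ell$, and let $A$ denote $164B^3+2$. We define two sequences by concatenating blocks of length $\ell$.

- The sequence $\epsilon_1,\dots,\epsilon_B$ consists of the blocks $(2x_i,\,0,\,-2x_i)$ for $0\le i<T$.
- The sequence $\gamma_1,\dots,\gamma_{2B}$ consists of the blocks $(y_{i\bmod T},\,0,\,y_{i\bmod T})$ for $0\le i<2T$.

Each line has one item at each *position* $j$ with $1\le j\le2B$. Its quality is $z_j=\sum_{j'\le j}(1+\gamma_{j'})$. Thus $n=4B$, and the items do not depend on the vectors $x_i$.

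Each bid has a *base*, a slope, and a *home* line. A *pinned* bid offers its base plus its slope times the quality, less a penalty of $A$ if the item is not on its home line. We use the following bids.

| Bid | Home | Slope | Base |
|---|---|---|---|
| core $(\sigma,k)$, for $1\le k\le B$ | $\sigma$ | $5k+\sigma\epsilon_k$ | $(4B+1)A$ |
| low filler | $0$ or $1$ | $0$ | $(4B+1)A$ |
| high filler $(\sigma,j)$, for $B<j\le2B$ | $\sigma$ | $5j$ | $(2j-1+\sigma)A$ |
| probe $j$ | $0$ | $5j$ | $2jA+1$ |

All bids are pinned except the cores $(0,i\ell+D+1)$ for $0\le i<T$, which we call *movers*. On line 1, mover $i$ pays no penalty, and instead receives a bonus of $2|x_i|$, where $|x_i|$ is the number of ones in $x_i$.

Slopes are at most $10B$, qualities are at most $4B$, and bonuses are at most $B$. In any matching, the slope terms and bonuses therefore sum to a value between $0$ and $4B\cdot41B^2=A-2$.

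We first insert all cores and all high fillers. Then we perform rounds $\tau=1,\dots,T$. In round $\tau$, let $t$ denote $\tau\ell$ and let $j^*$ denote $t+B$. We insert low fillers until $t$ of them have home 0 and $t-1$ have home 1, and then we insert probe $j^*$. There are fewer than $2n$ insertions in all.

Fix a round, and consider the auction just after its probe is inserted. Let $u^+$ denote the probe, let $u^-$ denote the high filler $(1,j^*)$, and let $v^*$ denote the item at position $j^*$ on line 0. Let $U^*$ consist of the cores, the low fillers, the high fillers $(0,j)$ with $j>j^*$, and the high fillers $(1,j)$ with $j\ge j^*$. Each line is home to exactly $2B$ bids of $U^*$. Let $S$ denote the sum of their bases over both lines.

We say that a matching is *good* if it incurs no penalty and its set of bids is $U^*$ or $U^*-u^-+u^+$.

**Lemma 7.** A good matching has weight at least $S$. Any other matching has weight at most $S-1$.

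*Proof.* The first claim is immediate. For the second, let $\theta$ denote $2j^*A$. The base of $u^-$ is $\theta$, and that of $u^+$ is $\theta+1$. Every other bid of $U^*$ has base at least $\theta+A$. Every remaining bid, including each earlier probe, has base between $0$ and $\theta-A$.

Thus the bases of any set of at most $n$ bids sum to at most $S+1$. They sum to at most $S+1-A$ unless the set is $U^*$ or $U^*-u^-+u^+$. So in a matching that is not good, the bases minus the penalties amount to at most $S+1-A$. The remaining terms add at most $A-2$. □

We say that the round is *positive* if $x_i$ is orthogonal to $y_{(i+\tau)\bmod T}$ for some $i$. The OV instance has an orthogonal pair if and only if some round is positive.

**Lemma 8.** Let $\mathit{OPT}^-$ denote the maximum weight of a matching that omits $u^+$. If the round is positive, then the maximum weight is $\mathit{OPT}^-+1$, and every MWM matches $u^+$ to $v^*$. Otherwise, every matching that includes $u^+$ has weight at most $\mathit{OPT}^--1$.

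*Proof.* In a good matching on $U^*$, the pinned bids fill line 1, so every mover is on line 0. Sorting each line by slope puts the low fillers first, core $(0,k)$ at position $t+k$, core $(1,k)$ at position $t+k-1$, and high filler $(\sigma,j)$ at position $j$. By Lemma 7, this matching has weight $\mathit{OPT}^-$, and $\mathit{OPT}^-\ge S$.

In a good matching on $U^*-u^-+u^+$, the pinned bids leave one free item on line 1, so exactly one mover is on line 1. Suppose that it is mover $i$, and let $k$ denote $i\ell+D+1$. Since $\epsilon_k=0$, the mover has the same slope as core $(1,k)$. Sorting each line by slope gives a matching that differs from the previous one in three ways.

1. The probe takes $v^*$, and $u^-$ gives up position $j^*$ on line 1. The two bids have the same slope and the two items have the same quality, so this gains $1$.
2. The mover goes from position $t+k$ on line 0 to position $t+k$ on line 1, which gains $2|x_i|$.
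3. For each $k'>k$, core $(0,k')$ goes from position $t+k'$ to $t+k'-1$, and core $(1,k')$ goes from position $t+k'-1$ to $t+k'$. Together they gain $\epsilon_{k'}(1+\gamma_{t+k'})$.

Since $t$ is a multiple of $\ell$, the blocks of $\epsilon$ are aligned with blocks of $\gamma$. Within each complete block, the gains of the third kind from the two halves cancel. Only the second half of block $i$ remains, and it contributes $-2|x_i|-2\langle x_i,y_{(i+\tau)\bmod T}\rangle$. The best good matching in which mover $i$ crosses therefore has weight
$$\mathit{OPT}^-+1-2\langle x_i,\,y_{(i+\tau)\bmod T}\rangle.$$
Together with Lemma 7, this proves the claims about weights.

In a positive round, every MWM is good, includes $u^+$, and is sorted by slope on line 0. Exactly $j^*-1$ of the bids on that line have a smaller slope than $u^+$, and the others have a larger slope. Hence $u^+$ is matched to $v^*$. □

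### 6.3 Embedding in an Arbitrary Language

The next lemma shows that two short arcs of a curve can stand in for the two lines.

**Lemma 9.** Let $\mathcal L$ be a language of dimension at least three. The items and bids of Sect. 6.2 can be mapped to items and bids of $\mathcal L$, described by numbers of $O(\log n)$ bits, so that every edge weight changes by at most $1/(4n)$. The image of an item does not depend on the vectors $x_i$.

*Proof.* Choose $f$ and $g$ in $\mathcal L$ such that $1,f,g$ are linearly independent. Substitute $q^{\lambda^{i-1}}$ for the $i$th variable, where the integer $\lambda$ exceeds the degrees of $f$ and $g$. Distinct monomials remain distinct, so we may assume that $f$ and $g$ are polynomials in a single variable $q$. Define
$$F(q_0,q_1)=g'(q_0)\bigl(f(q_1)-f(q_0)\bigr)-f'(q_0)\bigl(g(q_1)-g(q_0)\bigr).$$
If $f'(q_0)\ne0$, then $F(q_0,\cdot)$ is a nontrivial linear combination of $1,f,g$. Thus $F$ is not the zero polynomial, and we can fix integers $q_0$ and $q_1$ such that $F(q_0,q_1)$, $F(q_1,q_0)$, and $f(q_1)-f(q_0)$ are all nonzero. Define two members of $\mathcal L$ by
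$$\psi(q)=\frac{f(q)-f(q_0)}{f(q_1)-f(q_0)},$$
$$\phi(q)=\bigl(f(q_1)-f(q_0)\bigr)\bigl(g(q)-g(q_0)\bigr)-\bigl(g(q_1)-g(q_0)\bigr)\bigl(f(q)-f(q_0)\bigr).$$
For $\sigma\in\{0,1\}$ we have $\psi(q_\sigma)=\sigma$ and $\phi(q_\sigma)=0$. Moreover, $\phi'(q_0)=F(q_0,q_1)$ and $\phi'(q_1)=-F(q_1,q_0)$ are nonzero.

Let $R\ge4B$ be an integer. Map the item with line $\sigma$ and quality $z$ to the point
$$q=q_\sigma+\frac{z}{R\,\phi'(q_\sigma)},$$
and map the bid $a+b\sigma+cz$ to the polynomial $a+b\psi+cR\phi$. By Taylor's theorem, $\psi(q)=\sigma+O(z/R)$ and $R\phi(q)=z+O(z^2/R)$, with constants that depend only on $\mathcal L$. Since $|b|=O(B^3)$, $c=O(B)$, and $z=O(B)$, each weight changes by $O(B^4/R)$. It suffices to take $R$ to be a sufficiently large constant times $B^5$. □

*Proof of Theorem 3, part 2.* Apply Lemma 9 to the sequence of Sect. 6.2. The weight of any matching changes by at most $1/4$. The original weights are integers, so an MWM for the new weights is also an MWM for the original weights.

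By Lemma 8, in a positive round the probe strictly raises the maximum weight, and every MWM matches it to $v^*$. In any other round, the probe belongs to no MWM. Hence one query of kind (Q1) or (Q3), or two of kind (Q2), determine whether the round is positive.

One query of kind (Q4) also suffices. In a positive round, the VCG surplus of the probe is positive, so the price of $v^*$ is below the probe's offer for it. In any other round, the probe is unmatched, so the price is at least that offer. In every case we solve the OV instance with fewer than $2n$ insertions and at most $2T\le n$ queries, all fixed in advance, where $n=4T(2D+1)$.

Now suppose that a data structure has initialization time $O(n^c)$ and handles such a sequence in $O(n^{2-\delta})$ time. We may assume that $c\ge2$ and $\delta<1$. We remove the cost of initialization by the usual grouping argument (cf. [1]). Given an OV instance with $T_0$ vectors per list, split each list into groups of size $T=\lceil T_0^{1/c}\rceil$, repeating vectors if necessary. The items depend only on the second list, so we initialize once for each of its groups. For each group of the first list, we then run the sequence and undo the resulting changes to memory. The total time is
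$$\left(\frac{T_0}{T}\,T^c+\Bigl(\frac{T_0}{T}\Bigr)^2T^{2-\delta}\right)D^{O(1)}=T_0^{2-\delta/c}D^{O(1)}.$$
If the data structure is randomized, we repeat the whole computation $O(\log(2T_0))$ times and take a majority vote for each pair of groups. This contradicts the OV conjecture. □

We close by comparing the two halves of the paper. For the language of all polynomials of degree at most $d$ in one quality, where $d\ge2$, we can clear denominators in Lemma 9 and obtain polynomially bounded integer qualities and coefficients. For such auctions with $O(n)$ bids, Theorem 2 computes the final outcome in $n^{1+o(1)}$ time. Yet under the OV conjecture, merely listing the bids that were winning when they arrived takes $n^{2-o(1)}$ time. Hence the exponent in Corollary 3 is optimal under that conjecture. The same conclusions hold for bids with two linear pieces, since the two lines of Sect. 6.2 can be placed on disjoint ranges of a single quality.
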